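# Variance collapse and blow-up in hierarchical sparse Cholesky filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical Vecchia (HV) approximation reproduces every marginal variance exactly, and the HV filter applies it once per time step. We ask whether the variances reported by the filter remain correct as the grid is refined. For a densely observed advection-diffusion process on a large domain, they do not. The reported variance along partition boundaries tends to zero, while the true error variance stays bounded below. No hierarchy with small conditioning sets avoids such a collapse. Shifting the partition at random spreads it over the whole domain, and the filter mean then does asymptotically no better than ignoring the data. Replacing HV by any conservative approximation with the same sparsity makes the boundary variance diverge. The rate of divergence is at least the reciprocal of the grid spacing on sufficiently large domains, and this bound is sharp.

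## 1 Introduction

Kalman filtering of a spatial field on $n$ grid points requires dense $n\times n$ covariance matrices. Many scalable filters therefore replace the forecast covariance by a structured approximation at every time step. The approximation is usually judged by the error of a single application. However, a finer grid calls for shorter time steps, and so the approximation is applied more and more often.

The HV filter of Jurek and Katzfuss (2022), a relative of their multi-resolution filter (Jurek and Katzfuss, 2021), is a natural place to study this repetition. Its update step is exact, and its only approximation leaves all marginal variances unchanged. Its authors report that edge effects in the filtering mean fade over time, with help from diffusion and transport. Nag and Katzfuss (2026) document boundary artifacts of HV and decompose the error of a single update. We know of no analysis of what repeated HV approximations do to the variances.

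Time-uniform guarantees for block approximations rely on mixing or weak interaction (Boyen and Koller, 1998; Rebeschini and van Handel, 2015; Cheng et al., 2026). They do not cover a diffusion under grid refinement, where neighboring blocks interact ever more strongly. Variance loss caused by discretizing advection is well documented (Ménard et al., 2021; Gilpin et al., 2022), but here we compare two filters for the same discrete model. The closest antecedent of our mechanism is that alternating the heat flow with restriction to a region produces absorbing boundary conditions (Arendt and Batty, 1993; Matolcsi and Shvidkoy, 2003). This suggests what happens for independent blocks. It does not apply to HV, which is a nonlinear map of the covariance and retains dependence across boundaries.

Here, we show that the retained dependence is not enough. Let $h$ be the grid spacing, let $L$ be the side of the $d$-dimensional domain, and let $r$ bound the rank of the covariance between its two halves. With all sites observed, the average reported variance $V$ along the boundary between the halves satisfies

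$$
\begin{array}{ll}
V\asymp 1 & \text{for the exact filter},\\[2pt]
V\lesssim h+(r/L^{d-1})^{1/4} & \text{for every approximation that preserves variances},\\[2pt]
V\gtrsim \min\{1/h,\;L^{d-1}/r\} & \text{for every approximation that dominates the forecast covariance}.
\end{array}
$$

This paper makes four contributions. First, it proves the collapse along a boundary. Second, it shows that a collapse occurs for every hierarchy, however the regions and conditioning points are chosen. Third, it shows that moving the partition makes the filter lose the information in the data. Finally, it proves the blow-up for conservative approximations. The first, second, and fourth results use only ranks of off-diagonal blocks, and so they also apply to other hierarchical matrix formats.

Section 2 describes the model and the filters. Section 3 treats fixed hierarchies, Section 4 moving partitions, and Section 5 conservative approximations. Section 6 concludes. Appendices A and B contain standard facts and all proofs.

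## 2 Compressed filters for an advection-diffusion model

### 2.1 The model

Let $d\ge2$, and let $L\ge4$ and $1/h$ be powers of two. Let $\mathcal S$ be the grid of spacing $h$ on the torus of side $L$, with $n=(L/h)^d$ sites. We consider a damped version of the advection-diffusion example of Jurek and Katzfuss (2022):

$$
x_t=Ex_{t-1}+w_t,\qquad E=\theta G^m,\qquad \theta=1-\kappa\Delta,\qquad G=I+\tfrac{\Delta}{m}\big(\alpha\nabla_h^2+\beta\cdot\nabla_h\big).
$$

Here $\nabla_h^2$ and $\nabla_h$ are centered differences, $\alpha,\kappa>0$, $\beta\in\mathbb R^d$, and $m$ is a fixed number of internal steps. The ratio $\alpha\Delta/(mh^2)$ is fixed in $(0,1/(4d)]$. Thus the time step is $\Delta\asymp h^2$ and $E$ is sparse, as the HV filter requires. For small $h$, the matrix $G$ is doubly stochastic and its nonzero entries are bounded below.

The $w_t$ are independent $\mathcal N(0,Q)$, where $Q$ is $\Delta$ times a fixed Matérn covariance wrapped around the torus. The state starts in its stationary distribution $\mathcal N(0,\Sigma_\infty)$, whose marginal variance we call $\sigma^2$.

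At time $t$, the sites in a set $\mathcal I_t$ are observed with independent Gaussian noise of precision $\gamma\Delta h^d$, where $\gamma>0$. This scaling keeps the information per unit of volume and time bounded. We write $D_t=\gamma\Delta h^d\operatorname{diag}(1_{\mathcal I_t})$.

For a power of two $\delta\in[h,1]$, the *$\delta$-cells* are the aligned cubes of side $\delta$ that tile $\mathcal S$. The data are *$\delta$-dense* if, at each time, at least a fixed fraction $\omega>0$ of every $\delta$-cell is observed. The *volume* of a set of sites is $h^d$ times its cardinality, and $\operatorname{avg}_\Omega$ denotes the mean over $\Omega$. Time averages are

$$
\langle a_t\rangle=\Delta\sum_{j\ge0}(1-\Delta)^j a_{t_0+j},
$$

which cover about one unit of physical time from an arbitrary starting step $t_0\ge2$.

Constants $c,C>0$ depend only on the fixed model parameters and $\omega$. They never depend on $h$, $L$, $t_0$, $\delta$, or the hierarchy. We assume throughout that $h$ is sufficiently small. A subscript on a constant indicates an additional dependence, which the threshold for $h$ may share.

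### 2.2 Compression and the HV filter

A *compressed filter* starts from $\mu_0=0$ and a positive-definite $P_0$ with the same diagonal as $\Sigma_\infty$. It iterates

$$
\Sigma_t=EP_{t-1}E^\top+Q,\qquad \Sigma_t\mapsto\hat\Sigma_t\succ0,\qquad P_t=(\hat\Sigma_t^{-1}+D_t)^{-1},\tag{1}
$$

and sets $\mu_t=E\mu_{t-1}+P_tD_t(y_t-E\mu_{t-1})$, where $y_t$ holds the data. Its reported variance is $v_t(s)=P_t(s,s)$. The Kalman filter $P_t^{\rm KF}$ corresponds to $P_0=\Sigma_\infty$ and $\hat\Sigma_t=\Sigma_t$.

We call the filter *variance-preserving* if $\hat\Sigma_t$ and $\Sigma_t$ always have the same diagonal, and *conservative* if $\hat\Sigma_t\succeq\Sigma_t$ for all $t$. The *cut rank* of a matrix $P$ at $B\subset\mathcal S$ is the rank of the block $P(B,B^c)$.

An HV hierarchy is a rooted forest on $\mathcal S$. The conditioning set of a site consists of its ancestors and has size at most $N$, where $N\ge1$. We use two facts about the HV filter (Jurek and Katzfuss, 2022, Propositions 1–3 and Remark 2):

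* **(H1)** $\hat\Sigma_t(s,s')=\Sigma_t(s,s')$ if $s=s'$ or if one site is an ancestor of the other.
* **(H2)** In the Cholesky factors of $\hat\Sigma_t$ and $P_t$, the column of each site is supported on that site and its descendants.

By (H1), the HV filter is variance-preserving.

Usually the forest comes from a recursive partition of the domain. A region $R$ of this partition has an *ancestor set* $\mathcal A$, consisting of the conditioning points assigned to the regions that strictly contain $R$. By (H2), each column not indexed by $\mathcal A$ is supported entirely inside or entirely outside $R$. Hence, under both $\hat\Sigma_t$ and $P_t$, the cut rank at $R$ is at most $|\mathcal A|$, and the values on $R$ and $R^c$ are independent given those on $\mathcal A$.

### 2.3 The exact filter

Let $\Pi_\rho$ be the orthogonal projection onto the Fourier modes $e^{i\xi\cdot s}$ with $|\xi|_\infty\le\rho$.

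**Proposition 1.**

1. *For $t\Delta\ge1$, we have $P_t^{\rm KF}\succeq c_\rho h^{-d}\Pi_\rho$ and $c\le P_t^{\rm KF}(s,s)\le C$. The lower bounds also hold for every conservative filter.*
2. *If all sites are observed and $t\Delta\ge2$, then $P_t^{\rm KF}(s,s)\le\sigma^2-c$.*

Consequently, for $t\Delta\ge1$, an interval $\mu_t(s)\pm z\sqrt{v_t(s)}$ covers $x_t(s)$ with probability at most $Cz\sqrt{v_t(s)}$. A single HV approximation of $P_t^{\rm KF}$ has exactly the right marginal variances, and so the collapse below is caused by repetition.

## 3 Variance collapse for a fixed hierarchy

### 3.1 A variance budget

For $u\sim\mathcal N(0,P_t)$ and coordinate vectors $e_1,\dots,e_d$, define

$$
g_t(s)=\sum_{k=1}^d\frac{\operatorname{Var}\{u(s+he_k)-u(s)\}}{h^2},\quad
\ell_t(s)=\frac{\hat\Sigma_t(s,s)-v_t(s)}{\Delta},\quad
q_t(s)=h^d\sum_{s'\in\mathcal I_t}P_t(s,s')^2 .
$$

Diffusion removes variance at a rate governed by $g_t$, as is familiar from variance equations in data assimilation (e.g., Pannekoucke et al., 2016). The data remove it at rate $\ell_t$. Both are limited by the supply from the model error.

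**Proposition 2.** *For every variance-preserving filter, $v_t(s)\le C$, and for every unit cell $U$,*

$$
\Big\langle h^d\sum_{s\in U}\{g_t(s)+\ell_t(s)+q_t(s)\}\Big\rangle\le C .
$$

The proof needs only $\hat\Sigma_t(s,s)\le\Sigma_t(s,s)+C\Delta$. Propositions 4 and 5 below therefore also cover truncations that lower the variances, and inflation of the same order as the model error.

### 3.2 Collapse along a partition boundary

Let $B_0=\{s:0\le s_1<L/2\}$. A *layer* is a set of sites with a common first coordinate. Proposition 2 forces the values on the two sides of the boundary of $B_0$ to be nearly equal. HV makes them conditionally independent, and so their conditional variances must be small.

**Proposition 3.** *Consider an HV filter in which $B_0$ is a region with an ancestor set $\mathcal A$ of size $r$. For any observation sets, and $u\sim\mathcal N(0,P_t)$,*

$$
\Big\langle\operatorname{avg}_{s_1=0}\operatorname{Var}\{u(s)\mid u_{\mathcal A}\}\Big\rangle\le Ch .
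$$

*Under $P_t^{\rm KF}$, the same spatial average is at least $c_r$ whenever $t\Delta\ge1$.*

This holds on a fixed domain, and even without data. By (H1), a single HV approximation would leave these conditional variances unchanged.

For marginal variances, we must also bound the part explained by $\mathcal A$. With dense data, the bound on $q_t$ prevents $r$ components from carrying the variance of a long boundary. Let $\Gamma$ consist of the $2m$ layers on either side of each of the two boundary hyperplanes of $B_0$, and set

$$
V_t=\operatorname{avg}_\Gamma v_t .
$$

**Proposition 4.** *Suppose that the filter is variance-preserving, that $P_t$ has cut rank at most $r$ at $B_0$ for all $t\ge1$, and that the data are $\delta$-dense. Then*

$$
\langle V_t\rangle\le C\Big(\delta+\frac1\delta\sqrt{\frac{r}{L^{d-1}}}\Big).
$$

*The same bound holds for the average variance over the $\delta$-cells that touch the boundary. If all sites are observed, then $\langle V_t\rangle\le C\{h+(r/L^{d-1})^{1/4}\}$.*

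Thus the average coverage of credible intervals along the boundary tends to zero as $h\to0$ and $r/L^{d-1}\to0$. The correlation range is fixed, and so the second condition says that the boundary spans many more correlation cells than it has conditioning points.

### 3.3 Arbitrary hierarchies

One might hope to avoid the collapse by using irregular regions, unbalanced trees, or conditioning points placed on the boundaries. The next result rules this out.

**Proposition 5.** *Consider the HV filter for any hierarchy with conditioning sets of size at most $N$. Suppose that the data are $\delta$-dense and that $L\ge3b$, where $b=(N\delta^{-4})^{1/(d-1)}$. Then there is a set $\Omega\subset\mathcal S$, not depending on time, such that*

$$
\frac{|\Omega|}{n}\ge\frac{c\,\delta}{b}\qquad\text{and}\qquad\langle\operatorname{avg}_\Omega v_t\rangle\le C\delta .
$$

*The same holds for every variance-preserving filter for which, in some fixed ordering of the sites, each $P_t$ with $t\ge1$ has cut rank at most $N$ at every initial segment.*

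In two dimensions, the average reported variance is therefore $O(\delta)$ on a fraction at least $c\delta^5/N$ of the grid. This fraction does not shrink with $h$ for fixed $N$ and $\delta$.

## 4 Moving partitions

A standard remedy for edge effects is to move the partition between iterations, as in cycle spinning (Coifman and Donoho, 1995) and adaptively blocked particle filters (Bertoli and Bishop, 2014).

Take an HV hierarchy whose regions include the aligned cubes of side $b$, where $b\in[1,L/2]$ is a power of two. Suppose that each cube has an ancestor set of size at most $N$. At each step, translate the hierarchy by a uniform random grid vector, independently of everything else, and use it in (1).

**Proposition 6.** *Suppose that all sites are observed, and let $\varepsilon=hb+(N/b^{d-1})^{2/5}$. The randomly shifted HV filter satisfies*

$$
\mathbb E\langle\operatorname{avg}_{\mathcal S}v_t\rangle\le C\varepsilon,
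\qquad
\tfrac1n\,\mathbb E|x_t-\mu_t|^2\ge\sigma^2-C\varepsilon\quad\text{for all }t .
$$

For recursive bisection into cubes, we can choose $b$ with $\varepsilon\to0$ whenever $N=o(\min\{L,1/h\}^{d-1})$. The filter then reports vanishing uncertainty on average over the entire domain. Its actual error is asymptotically at least that of the estimate $\mu_t=0$, which uses no data. By Proposition 1, the Kalman filter improves on that estimate by a constant.

## 5 Conservative compression

The usual protection against overconfidence is to require $\hat\Sigma_t\succeq\Sigma_t$. This principle underlies covariance intersection (Julier and Uhlmann, 1997), conservative sparsification (Vial et al., 2011), and partition-based Kalman filters (Farina and Carli, 2018). The following bound applies to every such rule, regardless of its computational cost.

**Proposition 7.** *Suppose that the filter is conservative and that $P_t$ has cut rank at most $r$ at $B_0$ for all $t\ge1$. For any observation sets and $t_0\Delta\ge1$,*

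$$
\langle V_t\rangle\ge c\min\Big\{\frac1h,\ \frac{L^{d-1}}r\Big\}.
$$

*Conversely, there is a conservative filter with cut rank zero at $B_0$ and $V_t\le C/h$.*

Hence, for $r\le hL^{d-1}$, the smallest boundary variance attainable by a conservative filter of cut rank at most $r$ is of order exactly $1/h$. In contrast, a single conservative split costs at most a factor of two, because a covariance matrix is dominated by twice its two-block diagonal part.

For example, take $d=2$, $L=1/h$, bounded $r$, and all sites observed. The true boundary variance is of order one. HV reports $O(n^{-1/16})$, and every conservative filter with the same sparsity reports at least $cn^{1/4}$.

## 6 Conclusions

We showed that an approximation that preserves every marginal variance can still drive the variances of a filter to zero. Compression introduces jumps across partition boundaries, and diffusion then dissipates them. Making each compression conservative replaces the collapse by a blow-up.

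The results are asymptotic. They do not conflict with the advection-diffusion experiments of Jurek and Katzfuss (2022), which use 20 steps with large model error and weak diffusion per step. They do show that refining such a model can make its uncertainty quantification arbitrarily poor.

We do not claim that the exponents in Propositions 3–6 are optimal. Our bounds on the collapse of marginal variances require dense data, and the blow-up is proved for flat boundaries. The results do not cover filters without low-rank cuts, such as that of Nag and Katzfuss (2026), or filters whose number of internal steps grows as $h\to0$.

## Appendix A: Standard facts

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. For a cell $W$, let $W^+$ be the concentric cube with three times the side.

**(A1) Norms.** If $\operatorname{rank}M\le r$, then $\|M\|_*\le\sqrt r\|M\|_F$. We have $|\operatorname{tr}(A^*M)|\le\|A\|\,\|M\|_*$, and in particular $\sum_i|M_{ii}|\le\|M\|_*$. A nonnegative matrix with row and column sums at most $a$ has operator norm at most $a$.

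**(A2) Cut ranks.** Adding a diagonal matrix does not change a cut rank. Neither does inverting a positive-definite matrix, because $(P^{-1})_{12}=-(P^{-1})_{11}P_{12}P_{22}^{-1}$.

**(A3) Poincaré inequality.** The grid graph on $\{1,\dots,k\}^d$ has spectral gap at least $4/k^2$. Hence, for a $\delta$-cell $W$ and $u\sim\mathcal N(0,P_t)$,

$$
\sum_{s,s'\in W^+}\operatorname{Var}\{u(s)-u(s')\}\le C|W|\,\delta^2\sum_{s\in W^+}g_t(s).
$$

**(A4) Separators.** A set $Z$ containing at most half of $\{1,\dots,k\}^d$ has at least $|Z|^{1-1/d}$ boundary edges (Bollobás and Leader, 1991). Suppose that this grid is partitioned into a set $X$ and classes $Z_1,Z_2,\dots$, with no edges between different classes. Suppose also that $|Z_i|\le\min\{a^d,(1-\eta)k^d\}$, where $a\ge1$ and $0<\eta<1$. Then $Z_i$ has at least $(\eta|Z_i|)^{1-1/d}\ge\eta|Z_i|/a$ boundary edges, all ending in $X$. Summing gives $2d|X|\ge\eta(k^d-|X|)/a$, and so

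$$
|X|\ge\frac{\eta\,k^d}{(2d+1)\,a}.
$$

**(A5) Fourier bounds.** The frequencies are $\xi\in(2\pi/L)\mathbb Z^d\cap(-\pi/h,\pi/h]^d$. Along each axis, at least $\rho L/(2\pi)$ of them lie in $[-\rho,\rho]$. The eigenvalues $\lambda(\xi)$ of $E$ satisfy

$$
|1-\lambda(\xi)|\le C_\rho\Delta\quad(|\xi|_\infty\le\rho),\qquad 1-|\lambda(\xi)|\ge c\Delta(1+\xi_1^2)\quad(\text{all }\xi).
$$

The first bound is a Taylor expansion. For the second, let $p_a$ be the stencil weights of $G$ and $\hat G$ its symbol. Then $|\lambda|\le\theta|\hat G|$, and $1-|\hat G|^2=\sum_{a,a'}p_ap_{a'}\{1-\cos\xi\cdot(a-a')\}\ge ch^2\xi_1^2$.

By Poisson summation, $Q$ has eigenvalues $\Delta h^{-d}f(\xi)$, where $f$ is the aliased Matérn spectral density. We have $f\ge c_\rho$ for $|\xi|_\infty\le\rho$, and $f(\xi)\le C(1+|\xi|)^{-d}$ everywhere. Also, $Q(s,s)\le C\Delta$. It follows that $\Sigma_\infty\preceq Q/(\kappa\Delta)$, that $\|\Sigma_\infty\|\le Ch^{-d}$, and that $\sigma^2\le C$.

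## Appendix B: Proofs

### Proof of Proposition 1

The exact recursion is increasing in $P_{t-1}$ and decreasing in $D_t$. Hence the Kalman filter and every conservative filter dominate the fully observed exact recursion started at zero. That recursion has Fourier eigenvalues $h^{-d}p_t(\xi)$, where

$$
p_t=\Phi(|\lambda|^2p_{t-1}+\Delta f),\qquad \Phi(x)=\frac{x}{1+\gamma\Delta x}\ge x-\gamma\Delta x^2 .\tag{2}
$$

Let $f_0>0$ bound $f$ from below on $|\xi|_\infty\le\rho$. If $p_{t-1}\ge a$ with $0\le a\le c_\rho$, then

$$
p_t\ge a+\Delta\{f_0-C_\rho c_\rho-\gamma(c_\rho+\Delta f_0)^2\}\ge a+c_\rho\Delta,
$$

provided that $c_\rho$ and $h$ are small. By induction, $p_t\ge c_\rho\min\{t\Delta,1\}$. The diagonal of $h^{-d}\Pi_1$ is at least $(2\pi)^{-d}$, and $P_t^{\rm KF}\preceq\Sigma_\infty$. This proves Part 1.

With all sites observed, $P_t^{\rm KF}$ itself obeys (2), started at the eigenvalues $h^{-d}p_0$ of $\Sigma_\infty$. Because $x-\Phi(x)\ge\gamma\Delta\Phi(x)^2$,

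$$
p_0-p_t\ge|\lambda|^2(p_0-p_{t-1})+\gamma\Delta p_t^2 .
$$

Thus $p_0-p_t\ge0$ for all $\xi$. By Part 1, $p_0-p_t\ge c$ for $|\xi|_\infty\le1$ and $t\Delta\ge2$. Multiplying by $L^{-d}$ and summing over $\xi$ proves Part 2. ∎

### Proof of Proposition 2

Write $p=G^m$, and let $u\sim\mathcal N(0,P_{t-1})$. Then

$$
\operatorname{Var}\{(pu)(s)\}=(pv_{t-1})(s)-\tfrac12\sum_{s',s''}p(s,s')p(s,s'')\operatorname{Var}\{u(s')-u(s'')\}.
$$

Dropping the double sum gives $\max v_t\le\theta\max v_{t-1}+C\Delta$, and so $v_t\le C$. Keeping the pairs $\{s,s+he_k\}$, whose weights are bounded below, gives

$$
v_t+\Delta\ell_t+c\Delta g_{t-1}\le pv_{t-1}+C\Delta .\tag{3}
$$

Let $\varphi\ge0$ be a translate of a fixed smooth function that equals one on $U$ and vanishes outside $U^+$. Taylor expansion gives $h^d\sum_s|(G^\top\varphi-\varphi)(s)|\le C\Delta$. The same holds for $p$, because $G^\top$ is an $\ell^1$ contraction. Set $a_t=h^d\sum_s\varphi(s)v_t(s)\in[0,C]$. Multiplying (3) by $h^d\varphi$ and summing over sites yields

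$$
\Delta h^d\sum_U(\ell_t+cg_{t-1})\le a_{t-1}-a_t+C\Delta .
$$

The sum of the right side over any $\lceil1/\Delta\rceil$ consecutive steps is at most $C$. The weights in $\langle\cdot\rangle$ decay geometrically over such blocks, which proves the bounds for $g_t$ and $\ell_t$.

Finally,

$$
\hat\Sigma_t-P_t=P_tD_t\hat\Sigma_t=P_tD_tP_t+P_tD_t\hat\Sigma_tD_tP_t\succeq P_tD_tP_t .
$$

Taking diagonals gives $\ell_t\ge\gamma q_t$. ∎

### Proof of Proposition 3

If $s_1=0$, then $u(s)$ and $u(s-he_1)$ are independent given $u_{\mathcal A}$. Hence

$$
\operatorname{Var}\{u(s)\mid u_{\mathcal A}\}\le\operatorname{Var}\{u(s)-u(s-he_1)\}\le h^2g_t(s-he_1).\tag{4}
$$

A layer has $(L/h)^{d-1}$ sites and meets $L^{d-1}$ unit cells. Proposition 2 therefore bounds the average of (4) by $Ch$.

For the Kalman filter, take $\rho=2\pi(2r+1)$, and let $k\ge(2r+1)L$ be the number of frequencies per axis in $[-\rho,\rho]$. The restriction of $h^{-d}\Pi_\rho$ to a layer has $k^{d-1}$ eigenvalues equal to $kL^{-d}(L/h)^{d-1}$. Conditioning on $r$ values subtracts a matrix of rank at most $r$, and so the remaining trace is at least the sum of all but the $r$ largest eigenvalues. By Proposition 1, the average conditional variance is at least $c_\rho kL^{-d}(k^{d-1}-r)\ge c_\rho/2$. ∎

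### An estimate for mixed cells

Fix a partition of $\mathcal S$ into *pieces*, and let $\eta=3^{-d}/8$. Call a $\delta$-cell $W$ *mixed* if every piece misses a part of $W^+$ of volume at least $\eta\delta^d$.

**Lemma 1.** *Let the filter be variance-preserving and the data $\delta$-dense. Suppose that there are $J$ pieces, and that $P_t$ has cut rank at most $r$ at each piece for all $t\ge1$. If $\Omega$ is a union of mixed $\delta$-cells and is contained in $K$ unit cells, then*

$$
\Big\langle h^d\sum_{\Omega}v_t\Big\rangle\le C\big(\delta^2K+\sqrt{rJK}\big).
$$

*Proof.* Fix $t$ and let $u\sim\mathcal N(0,P_t)$. Let $M=(\delta/h)^d$, and let $\Omega^+$ be the union of the sets $W^+$ over the cells $W\subset\Omega$.

Consider all pairs $(s,s')$ in different pieces such that $s'$ is an observed site of a cell $W\subset\Omega$ and $s\in W^+$. Each $s'\in\Omega\cap\mathcal I_t$ occurs in at least $\eta M$ pairs. We sum over these pairs the inequality

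$$
v_t(s')\le\operatorname{Var}\{u(s)-u(s')\}+2P_t(s,s').
$$

By (A3), the variances on the right sum to at most $CM\delta^2\sum_{\Omega^+}g_t$.

For the covariances, group the pairs by the piece $B$ that contains $s'$. The indicator matrix of each group has row and column sums at most $3^dM$. By (A1) and the Cauchy–Schwarz inequality, the covariances sum to at most

$$
3^dM\sqrt r\sum_B\big\|P_t(\Omega^+\setminus B,\ \Omega\cap\mathcal I_t\cap B)\big\|_F
\le3^dM\Big(rJh^{-d}\sum_{\Omega^+}q_t\Big)^{1/2},
$$

where we used that these blocks have disjoint columns. Thus

$$
h^d\sum_{\Omega\cap\mathcal I_t}v_t\le C\delta^2h^d\sum_{\Omega^+}g_t+C\Big(rJh^d\sum_{\Omega^+}q_t\Big)^{1/2}.\tag{5}
$$

Next, $v_t(s)\le2v_t(s')+2\operatorname{Var}\{u(s)-u(s')\}$. Sum this over $s\in W$, and average over the at least $\omega M$ observed sites $s'\in W$. By (A3), inequality (5) remains true, with a larger $C$, when the sum on its left runs over all of $\Omega$.

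Because $\Omega^+$ lies in at most $3^dK$ unit cells, Proposition 2 and Jensen's inequality complete the proof. ∎

### Proof of Proposition 4

Take the pieces $B_0$ and $B_0^c$. The $\delta$-cells that touch the boundary are mixed. Their union $\Omega$ has volume $4\delta L^{d-1}$ and lies in $4L^{d-1}$ unit cells. Lemma 1 gives the stated bound for $\langle\operatorname{avg}_\Omega v_t\rangle$.

Let $s\in\Gamma$ and $s'\in\Omega$ lie next to the same hyperplane and differ only in their first coordinate. Their distance is at most $\delta+2mh\le C\delta$. Telescoping gives $v_t(s)\le2v_t(s')+C\delta h\sum g_t$, where the sum runs over the segment between them. Averaging and applying Proposition 2, we obtain $\langle V_t\rangle\le2\langle\operatorname{avg}_\Omega v_t\rangle+C\delta$.

If all sites are observed, choose $\delta$ within a factor of two of $\max\{h,(r/L^{d-1})^{1/4}\}$. If this number exceeds one, the claim follows from $v_t\le C$. ∎

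### Proof of Proposition 5

*Step 1: pieces.* Order the sites by a depth-first traversal of the forest. A site and its descendants then form an interval. By (H2), a Cholesky column can meet both an initial segment and its complement only if it belongs to an ancestor of the first site in the complement. Every initial segment thus has cut rank at most $N$, and so it suffices to prove the general statement.

Split the ordering into $J=\lfloor(L/b)^d\rfloor\ge9$ intervals of nearly equal length. Each of these pieces has cut rank at most $2N$ and volume at most $2L^d/J$.

*Step 2: unit cells.* Let $X$ be the set of unit cells $U$ such that every piece misses a part of $U^+$ of volume at least $1/4$. For any other unit cell, a single piece contains more than $3/4$ of the cell and of each of its neighbors. Call this piece the cell's owner. Adjacent cells outside $X$ have the same owner. A piece owns at most $\frac83L^d/J\le\min\{6b^d,L^d/2\}$ cells. By (A4),

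$$
K:=|X|\ge cL^d/b .
$$

*Step 3: $\delta$-cells.* Fix $U\in X$, and consider the $(3/\delta)^d$ cells of side $\delta$ in $U^+$. Each such cell $W$ that is not mixed has an owner, which misses less than volume $\eta\delta^d$ of $W^+$. Again, adjacent cells that are not mixed have the same owner.

Within the cells that it owns, a piece misses a total volume of at most $\eta3^d=1/8$. It misses at least $1/4$ in $U^+$. The cells that it does not own therefore have volume at least $1/8$, which is a fraction $\eta$ of $U^+$. By (A4) with $a=k=3/\delta$, the cube $U^+$ contains at least $c\delta^{1-d}$ mixed cells.

*Step 4: conclusion.* Let $\Omega$ be the union of these mixed cells over $U\in X$. Each cell is counted at most $3^d$ times, and so $\Omega$ has volume at least $c\delta K\ge c\delta L^d/b$. It lies in at most $3^dK$ unit cells. By Lemma 1,

$$
\langle\operatorname{avg}_\Omega v_t\rangle\le C\Big(\delta+\frac1\delta\sqrt{\frac{NJ}{K}}\Big)\le C\Big(\delta+\frac1\delta\sqrt{\frac N{b^{d-1}}}\Big)\le C\delta .\qquad∎
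$$

### Proof of Proposition 6

We may assume that $N\le b^{d-1}$, since otherwise $\varepsilon\ge1$. Proposition 2 holds for every realization of the shifts.

*Step 1: budgets before the update.* Define $\hat g_t$ and $g_t^f$ like $g_t$, using $\hat\Sigma_t$ and $\Sigma_t$ in place of $P_t$. Define $q_t^f$ like $q_t$, using $\Sigma_t$. Each difference operator has norm at most two and commutes with the contraction $E$. Also, $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q\le Cnh^{-d}$. Summing over all sites, we obtain

$$
\sum\hat g_t\le\sum(g_t+C\ell_t),\qquad\sum g_t^f\le\sum g_{t-1}+Cn,\qquad\sum q_t^f\le2\sum q_{t-1}+Cn .
$$

Hence

$$
\langle\operatorname{avg}_{\mathcal S}(\hat g_t+g_t^f+q_t^f)\rangle\le C.\tag{6}
$$

*Step 2: variances.* Fix $t$, and let $\delta=kh\le1$ for an integer $k\ge1$. Let $\mathcal F$ consist of the first layer of each shifted cube, and let $T$ consist of the first $k$ layers of each.

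For $s$ in a cube $R$ with ancestor set $\mathcal A$, and $u\sim\mathcal N(0,\Sigma_t)$, write

$$
\Sigma_t(s,s)=a(s)+\operatorname{Var}\{u(s)\mid u_{\mathcal A}\},\qquad a(s)=\operatorname{Var}\big(\mathbb E\{u(s)\mid u_{\mathcal A}\}\big).
$$

By (H1), the conditional variance is the same under $\hat\Sigma_t$. The argument for (4) bounds its average over $\mathcal F$ by $hb\operatorname{avg}_{\mathcal S}\hat g_t$.

On $R$, the field $\mathbb E(u\mid u_{\mathcal A})$ has a covariance of rank at most $N$ that is dominated by $\Sigma_t$. Telescoping across $T$ gives

$$
\operatorname{avg}_{\mathcal F}a\le2\operatorname{avg}_Ta+2\delta^2\operatorname{avg}_Tg_t^f .
$$

By (A1), $\sum_{T\cap R}a\le\sqrt N\|\Sigma_t(T\cap R,T\cap R)\|_F$. Since $T\cap R$ has volume $\delta b^{d-1}$, we conclude that

$$
\operatorname{avg}_{s\in\mathcal F}\Sigma_t(s,s)\le hb\operatorname{avg}_{\mathcal S}\hat g_t+2\delta^2\operatorname{avg}_Tg_t^f+2\Big(\frac{N\operatorname{avg}_Tq_t^f}{\delta b^{d-1}}\Big)^{1/2}.
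$$

The current shift is uniform and independent of $\Sigma_t$. In expectation, the averages over $\mathcal F$ and $T$ therefore equal averages over $\mathcal S$. By (6), Jensen's inequality, and $v_t(s)\le\Sigma_t(s,s)$,

$$
\mathbb E\langle\operatorname{avg}_{\mathcal S}v_t\rangle\le C\Big(hb+\delta^2+\sqrt{N/(\delta b^{d-1})}\Big).
$$

Choosing $k=\lceil(N/b^{d-1})^{1/5}/h\rceil$ proves the first claim.

*Step 3: means.* Condition on the shifts. The gains $K_j=\gamma\Delta h^dP_j$ satisfy $0\preceq K_j\preceq I$. Hence $\mu_t=\sum_{j\le t}A_{t,j}K_jy_j$, where $A_{t,j}$ is a product of matrices $(I-K_i)E$ and $\|A_{t,j}\|\le\theta^{t-j}$. Also, $\|\mathbb E\,y_jx_t^\top\|\le\|\Sigma_\infty\|\le Ch^{-d}$. Applying (A1) and then averaging over the shifts gives

$$
\tfrac1n\mathbb E\,x_t^\top\mu_t\le C\Delta\sum_{j=1}^t\theta^{t-j}\,\mathbb E\operatorname{avg}_{\mathcal S}v_j\le C\varepsilon .
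$$

For the last inequality, split the steps $j\ge2$ into blocks of length $\lceil1/\Delta\rceil$ and apply the first claim to each block. The term $j=1$ is at most $C\Delta\le C\varepsilon$. Finally, $\mathbb E|x_t-\mu_t|^2\ge n\sigma^2-2\mathbb E\,x_t^\top\mu_t$. ∎

### Proof of Proposition 7

*Step 1: removing the data and the time dependence.* Define

$$
\tilde P_t=\big(P_t^{-1}+\gamma\kappa^{-1}h^dI\big)^{-1}.
$$

Then $\tilde P_t\preceq P_t$ and $\|\tilde P_t\|\le Ch^{-d}$. By (A2), $\tilde P_t$ has cut rank at most $r$ at $B_0$. The map $P\mapsto P(I+aP)^{-1}$ is monotone for $a>0$, and so Proposition 1 gives $\tilde P_{t_0}\succeq ch^{-d}\Pi_1$.

For positive-definite $A$ and $A'$, the inequalities $EAE^\top\preceq A'$ and $E^\top A'^{-1}E\preceq A^{-1}$ are equivalent. Because the filter is conservative, it follows that $E^\top P_t^{-1}E\preceq P_{t-1}^{-1}+\gamma\Delta h^dI$. Since $E^\top E\preceq(1-\kappa\Delta)I$, we obtain $E^\top\tilde P_t^{-1}E\preceq\tilde P_{t-1}^{-1}$. Equivalently, $\tilde P_t\succeq E\tilde P_{t-1}E^\top$. The average $\bar P=\langle\tilde P_t\rangle$ therefore satisfies

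$$
\bar P-(1-\Delta)E\bar PE^\top\succeq\Delta\tilde P_{t_0}\succeq c\Delta h^{-d}\Pi_1.\tag{7}
$$

*Step 2: reduction to one dimension.* Write $s=(jh,s')$, where $j$ indexes the layers, and identify $B_0$ and $\Gamma$ with sets of layers. Fix a frequency $\xi$ for $s'$ with $|\xi|_\infty\le1$. There are at least $cL^{d-1}$ of these.

Extend a vector $z$ indexed by layers to $\mathcal S$ by

$$
z^\xi(jh,s')=h^{d-1}L^{-(d-1)/2}z(j)e^{i\xi\cdot s'} .
$$

Then $|z^\xi|^2=h^{d-1}|z|^2$, and different frequencies give orthogonal vectors. By translation invariance, $\sqrt{1-\Delta}\,E^\top z^\xi=(Hz)^\xi$ for a circulant contraction $H$. Its entries vanish beyond distance $m$ from the diagonal. Those at distance exactly $m$ have modulus at least $c$, because they arise only from $m$ steps in the same direction.

Define the Hermitian forms

$$
[z,w]=(z^\xi)^*\bar Pw^\xi,\qquad Z(z,w)=[z,w]-[Hz,Hw].
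$$

By (7), $Z(z,z)\ge c\Delta h^{-1}|\Pi z|^2\ge0$, where $\Pi$ projects onto the frequencies $|\zeta|\le1$ in the first coordinate. Let $1_j$ be the indicator of layer $j$, and set $Y_\xi=\sum_{j\in\Gamma}[1_j,1_j]$.

*Step 3: a covariance of order one.* Let $\psi=h^2(I-H)^{-1}1_0$. Then $\psi(j)=(h/L)\sum_\zeta\hat\psi(\zeta)e^{i\zeta jh}$. By (A5), $|\hat\psi(\zeta)|\le C/(1+\zeta^2)$ for all $\zeta$, and $|\hat\psi(\zeta)|\ge c$ for $|\zeta|\le1$. Hence

$$
\max_j|\psi(j)|\le Ch,\qquad|\psi|^2\le Ch,\qquad|\Pi\psi|^2\ge ch .
$$

For every $z$, expanding $Hz=z-(I-H)z$ shows that

$$
Z(z,z)\le2\,\big|[(I-H)z,z]\big|.\tag{8}
$$

Taking $z=\psi$ gives $c\Delta\le2h^2|[1_0,\psi]|$, and so

$$
|[1_0,\psi]|\ge c.\tag{9}
$$

*Step 4: cutting the test vector.* Let $\psi_0$ equal $\psi$ on $B_0$ and zero elsewhere, and let $F_j=[1_j,\psi_0]$. Let $S\subset\Gamma$ consist of the $m$ layers on either side of each boundary hyperplane. Set

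$$
F=\max_{j\in S}|F_j|,\qquad X_\xi=\big|[1_0,\psi-\psi_0]\big|+\sum_{j\in\Gamma\setminus B_0}|F_j| .
$$

All terms of $X_\xi$ are covariances across the cut.

The vector $w=(I-H)\psi_0$ is supported on $S$, because $(I-H)\psi$ vanishes outside layer $0$. Its entries are at most $Ch$ in modulus. By (8), $Z(\psi_0,\psi_0)\le ChF$.

For $j\in S\setminus B_0$, the definition of $Z$ gives

$$
[H1_j,\psi_0]=F_j+[H1_j,w]-Z(1_j,\psi_0).
$$

Both $H1_j$ and $w$ are supported on $\Gamma$, and $Z(1_j,1_j)\le Y_\xi$. Applying the Cauchy–Schwarz inequality to both forms, we obtain

$$
\big|[H1_j,\psi_0]\big|\le X_\xi+ChY_\xi+C\sqrt{hY_\xi F}.\tag{10}
$$

Here $[H1_j,\psi_0]$ is a linear combination of $F_{j-m},\dots,F_{j+m}$. Its coefficients have modulus at most one, and the two extreme coefficients have modulus at least $c$. The values $F_{-2m},\dots,F_{-1}$ are bounded in modulus by $X_\xi$. Using (10) for $j=-m,\dots,-1$ in turn therefore bounds $F_0,\dots,F_{m-1}$. The other hyperplane is treated in the same way.

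It follows that $F\le C(X_\xi+hY_\xi+\sqrt{hY_\xi F})$, and hence $F\le C(X_\xi+hY_\xi)$. By (9), $c\le F+X_\xi$, and so

$$
c\le X_\xi+hY_\xi.\tag{11}
$$

*Step 5: summing over frequencies.* For $j\in\Gamma$, let $A$ be the matrix with columns $1_j^\xi$. By orthogonality, $\|\tilde P_t^{1/2}A\|_F^2\le CL^{d-1}V_t$. Hence $\sum_\xi Y_\xi\le CL^{d-1}\langle V_t\rangle$.

Each term of $X_\xi$ pairs such a layer with a vector $z_\xi$ on the other side of the cut, where $|z_\xi|^2\le Ch$. Let $A'$ have the orthogonal columns $z_\xi^\xi$. Then $\|\tilde P_t^{1/2}A'\|^2\le Ch^{-d}h^{d-1}h=C$. The matrix $A^*\tilde P_tA'$ has rank at most $r$, and its squared Frobenius norm is at most $CL^{d-1}V_t$. By (A1) and Jensen's inequality,

$$
\sum_\xi X_\xi\le C\sqrt{rL^{d-1}\langle V_t\rangle}.
$$

Summing (11) over $\xi$ now gives

$$
c\le\sqrt{r\langle V_t\rangle/L^{d-1}}+h\langle V_t\rangle,
$$

which is the lower bound.

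*Step 6: sharpness.* Let $\hat\Sigma$ have eigenvalue $\kappa^{-1}h^{-d}\max_{\zeta'}f(\zeta',\xi)$ at each frequency $(\zeta,\xi)$. The eigenvalues do not depend on $\zeta$, and so distinct layers are independent under $\hat\Sigma$. By (A5),

$$
\hat\Sigma(s,s)\le Ch^{-1}L^{1-d}\sum_\xi(1+|\xi|)^{-d}\le C/h,
$$

where the sum runs over all $(d-1)$-dimensional frequencies.

We have $Q\preceq\kappa\Delta\hat\Sigma$ and $E\hat\Sigma E^\top\preceq(1-\kappa\Delta)\hat\Sigma$. Start from $P_0=\Sigma_\infty\preceq\hat\Sigma$, and set $\hat\Sigma_t=\hat\Sigma$ for all $t$. Then $P_{t-1}\preceq\hat\Sigma$, and hence $\Sigma_t\preceq\hat\Sigma$. This filter is conservative, has cut rank zero by (A2), and satisfies $V_t\le C/h$. ∎

## References

Arendt, W. and Batty, C. J. K. (1993). Absorption semigroups and Dirichlet boundary conditions. *Mathematische Annalen*, 295.

Bertoli, F. and Bishop, A. N. (2014). Adaptively blocked particle filtering with spatial smoothing in large-scale dynamic random fields. arXiv:1406.0136.

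Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. *Uncertainty in Artificial Intelligence*.

Cheng, X., Sanz-Alonso, D., and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.

Farina, M. and Carli, R. (2018). Partition-based distributed Kalman filter with plug and play features. *IEEE Transactions on Control of Network Systems*, 5. arXiv:1507.06820.

Gilpin, S., Matsuo, T., and Cohn, S. E. (2022). Continuum covariance propagation for understanding variance loss in advective systems. *SIAM/ASA Journal on Uncertainty Quantification*, 10.

Julier, S. J. and Uhlmann, J. K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*.

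Jurek, M. and Katzfuss, M. (2021). Multi-resolution filters for massive spatio-temporal data. *Journal of Computational and Graphical Statistics*, 30. arXiv:1810.04200.

Jurek, M. and Katzfuss, M. (2022). Hierarchical sparse Cholesky decomposition with applications to high-dimensional spatio-temporal filtering. *Statistics and Computing*, 32. arXiv:2006.16901.

Matolcsi, M. and Shvidkoy, R. (2003). Trotter's product formula for projections. *Archiv der Mathematik*, 81.

Ménard, R., Skachko, S., and Pannekoucke, O. (2021). Numerical discretization causing error variance loss and the need for inflation. *Quarterly Journal of the Royal Meteorological Society*, 147.

Nag, P. and Katzfuss, M. (2026). From sparse precision to sparse covariance factors: Nearest-neighbor Vecchia for high-dimensional spatio-temporal filtering. arXiv:2611.36692.

Pannekoucke, O., Ricci, S., Barthelemy, S., Ménard, R., and Thual, O. (2016). Parametric Kalman filter for chemical transport models. *Tellus A*, 68.

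Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25.

Vial, J., Durrant-Whyte, H., and Bailey, T. (2011). Conservative sparsification for efficient and consistent approximate estimation. *IEEE/RSJ International Conference on Intelligent Robots and Systems*.
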